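# Limits of exact Kalman-based reduction of bioreactor dynamics observed through a fluorescent reporter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman filters for a bioreactor with a fluorescent reporter have been built on linear time-varying models that approximate the growth dynamics. We ask when the reactor can instead be mapped exactly into a finite-dimensional linear system whose coefficients are smooth functions of time and of the current fluorescence. We consider one species, noiseless continuous measurements, positive dilution rates, and growth laws that are analytic at positive states and at washout. We prove that one map can serve two dilution rates if and only if the law is rational. At a single constant rate, every algebraic law has such a map, while the Teissier and Aiba laws have none in any dimension, even locally. The Moser law has one exactly when its exponent is rational, and the dimension is then at least the square root of the denominator. For the Monod law the least dimension is four. When a positive steady state exists, the resulting filter is tunable along every trajectory with positive biomass whose substrate and biomass are not both at that state.

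## I. Introduction

Fluorescent reporters allow a microbial strain to be followed in real time. The concentrations of interest are then measured indirectly, through nonlinear growth dynamics. Rewriting these dynamics as a linear system with measured coefficients makes the Kalman filter and its convergence theory available.

Asswad, Cinquemani and Gouzé [1] take this route. Their Conservation Kalman Filter (CKF) inserts a pre-estimate of the growth rate into the model, and they point out that this can be done for many growth laws. The pre-estimate relies on an open-loop detector, so the linear model is in general correct only asymptotically. Like the classical asymptotic observers [2] and the recent ones of [3], the CKF has a speed limited by the dilution rate. Faster observers are known for biogas measurements [4], and for rates that are linear, or suitably monotone, in the unmeasured variables [5].

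Exact linear representations have a long history. Immersions without output injection are studied in [6], and immersions with additive output injection in [7]. Closest to our setting are the implicit affine forms of Guillaume and Rouchon [8]. For changes of coordinates, they give a necessary condition that is also sufficient in dimension two. The same form underlies the observers of [9], and [10] gives a sufficient procedure for adding states. None of these results decides, for the reactor of [1], whether an implicit affine form exists in *some* dimension.

In this paper we study that question, which measures how far the linear reduction of [1] can be improved. We distinguish two cases. If the map must serve more than one dilution rate, we obtain a complete answer for the analytic laws of Sec. II: the law must be rational. If the map may be designed for one constant rate, all algebraic laws become admissible, but several standard laws remain excluded in every dimension. We do not classify all transcendental laws in this second case. The results concern the noiseless model, and we do not analyze sampling or noise.

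Sec. II presents the model, and Sec. III defines exact reductions and gives two tools. Secs. IV and V treat variable and constant dilution. Sec. VI gives the smallest reduction for the Monod law and the associated filter. Sec. VII concludes.

## II. Model and properties

The model of [1] has substrate $s$, biomass $e$ and reporter $f$, with yield $\gamma$ and reporter allocation $\alpha$. Divide $e$ by $\gamma(1-\alpha)$, multiply the growth law by $1-\alpha$, and let $y=f/(\alpha\gamma)$ be the measured variable. The model becomes
$$
\dot s=-r+d(s_{\rm in}-s),\qquad \dot e=r-de,\qquad \dot y=r-dy, \tag{1}
$$
with $r=\mu(s,e)e$, feed concentration $s_{\rm in}>0$ and dilution rate $d>0$.

*Throughout, $r$ is real analytic on a connected open set $\Omega\subset\mathbb R^2$ that contains the open positive quadrant and the washout point $(s_{\rm in},0)$.*

### A. Conservation relations

The derivative of a function of $(t,s,e,y)$ along (1) is given by the operator
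$$
L_d=\partial_t+rX-dE,\qquad X=\partial_y-\partial_s+\partial_e,\qquad E=(s-s_{\rm in})\partial_s+e\partial_e+y\partial_y .
$$
We write $L$ when $d$ is fixed. The centered conservation variables
$$
\sigma_1=s+y-s_{\rm in},\qquad \sigma_2=e-y \tag{2}
$$
satisfy $L_d\sigma_i=-d\sigma_i$. By (2), any polynomial in $(s,e)$ is a polynomial in $\sigma=(\sigma_1,\sigma_2)$ with coefficients depending on $y$.

### B. Growth laws

A law is *rational* if $r$ is a ratio of polynomials in $(s,e)$. It is *algebraic* if $r$ is algebraic over $\mathbb R(s,e)$. The Monod law $\mu=ms/(k_s+s)$ is rational, as are the Haldane and Contois laws [2]. We also consider the following laws, with positive parameters:

- Teissier: $\mu=m(1-\exp(-s/k_s))$.
- Aiba: $\mu=ms\exp(-s/k_i)/(k_s+s)$.
- Moser: $\mu=ms^p/(k_s^p+s^p)$, on $s>0$.

The Moser law is rational when $p$ is an integer and only then. It is algebraic when $p\in\mathbb Q$.

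## III. Exact reductions and state estimation

### A. Problem statement

Let $\mathcal D$ be a nonempty set of dilution rates. An *exact reduction of order $n$ for $\mathcal D$* is a map $z=T(t,s,e,y)\in\mathbb R^n$, defined on some nonempty open set with $(s,e)\in\Omega$, such that on this set
$$
L_dT=A_d(t,y)T+b_d(t,y)\quad(d\in\mathcal D), \tag{3}
$$
$$
C(t,y)T=h(t,y),\qquad (\partial_yC)T-\partial_yh\neq0 . \tag{4}
$$
Here $C$ is a row, and $T,A_d,b_d,C,h$ are $\mathcal C^\infty$.

Once $y(t)$ is measured, (3) and the equality in (4) form a linear time-varying model for $z$. The inequality says that the output equation locally determines $y$ from $(t,z)$. It excludes empty equations such as $0=0$, and it holds automatically for an output $y=C(t)z$. This is the form of [8], with time dependence and any number of states allowed. The coefficients may contain open-loop signals, such as the detector of [1], but not derivatives or past values of $y$.

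Our impossibility results use only this local definition. They assume neither injectivity of $T$ nor observability. The reductions we construct are *global*, by which we mean that:

- $T$ does not depend on $t$ and has $\sigma_1,\sigma_2$ among its components, so $(z,y)$ gives the state;
- the equalities hold for all $(s,e)\in\Omega$ and all $y$;
- the inequality holds on an open dense set.

For comparison, the linear model of the CKF has first column $(-d,0,0)^\top$ and output row $(0,0,1)$. Take two runs with the same data and detector, whose initial estimates differ only by $\delta$ in the substrate. They have the same innovations, so their substrate estimates differ by exactly $\delta\exp(-dt)$ for every choice of covariances. Thus the convergence of this component cannot be tuned, although the conclusions of [1] describe the CKF as tunable.

### B. A sufficient condition

Our constructions end with the familiar step of adjoining monomials (see, e.g., [10]).

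**Lemma 1.** *Fix $d$. Suppose that finitely many smooth functions $\omega_i(s,e,y)$ satisfy*
$$L\omega_i=a_i(y)\omega_i+\pi_i(\sigma,y),\qquad H(\omega,\sigma,y)=0$$
*on $\Omega\times\mathbb R$. Here the $a_i$ are smooth, the $\pi_i$ are polynomial in $\sigma$, and $H$ is polynomial in $(\omega,\sigma)$, with coefficients smooth in $y$. If the partial derivative $(\partial_yH)(\omega,\sigma,y)$ is nonzero on an open dense set of states, there is a global exact reduction for $\{d\}$.*

To see this, let $\delta\ge1$ bound the degrees of the $\pi_i$. Give weight $1$ to $\sigma_1,\sigma_2$ and weight $\delta$ to each $\omega_i$. Then $L$ maps a monomial to a combination of monomials of no greater weight, with coefficients depending on $y$. The nonconstant monomials of weight at most $M$ therefore satisfy (3). For large $M$, the identity $H=0$ is of the form (4). ∎

### C. A necessary condition

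Suppose that an exact reduction is given. Restrict it to a product $V_0\times U_0$, with $V_0$ open in the $(t,y)$-plane and $U_0$ open in $\Omega$. Append the constant $1$ to $T$, so that (3) reads $L_d\bar T=\bar A_d\bar T$. Set
$$c_0=(C,-h),\qquad c'=\partial_yc_0,\qquad \nabla_dc=L_dc+c\bar A_d .$$
Then $c_0\bar T=0$ and $c'\bar T\ne0$. Since $(\nabla_dc)\bar T=L_d(c\bar T)$, every row obtained from $c_0$ by applying operators $\nabla_d$ annihilates $\bar T$.

We need a field of coefficients in order to do linear algebra with these rows. By Zorn's lemma, choose a maximal family $\mathcal V$ of nonempty open subsets of $V_0$ that is closed under finite intersections. Let $F$ consist of the smooth functions defined on members of $\mathcal V$, two functions being identified if they agree on a member. If $a\neq0$ in $F$, the open set $\{a\ne0\}$ meets every member, so it is a member by maximality. Hence $F$ is a field, on which $\partial_t$ and $\partial_y$ act.

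Let $\mathcal O$ be the ring of analytic functions on $\Omega$, and let $\mathcal R=F\otimes_{\mathbb R}\mathcal O$. Its elements are finite sums $\sum a_i(t,y)\varphi_i(s,e)$. Such a sum is zero exactly when it vanishes on $V\times U_0$, and hence on $V\times\Omega$, for some $V\in\mathcal V$. Analytic functions that are linearly independent over $\mathbb R$ remain so over $F$. Taylor expansion at washout embeds $\mathcal R$ in $F[[s-s_{\rm in},e]]$. So $\mathcal R$ is an integral domain, and we write $K$ for its fraction field.

**Lemma 2.** *There are a vector $P$ over $\mathcal R$, matrices $B_d$ and linear forms $\ell_1,\ell_2$ over $F$, and scalars $\lambda_d\in K$, such that*
$$
L_dP=B_dP+\lambda_dP\quad(d\in\mathcal D), \tag{5}
$$
$$
\ell_1(P)=r\,\ell_2(P),\qquad \ell_2(P)\ne0 . \tag{6}
$$
*If $\mathcal D=\{d\}$, one can take $P=c_0\wedge\dots\wedge c_{j-1}$, where $c_i=\nabla_d^ic_0$, $1\le j\le n$, $P\wedge c_j=0$ and $P\wedge c'\neq0$.*

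Let $W\subset K^{n+1}$ be the span of $c_0$ and of all rows obtained from it by the $\nabla_d$. It is stable under each $\nabla_d$.

We claim that $c'\notin W$. Otherwise, for some nonzero $\varphi\in\mathcal R$, the row $\varphi c'$ would be a combination over $\mathcal R$ of rows annihilating $\bar T$. Multiplication by $\bar T$ would give $\varphi=0$. In particular $c'\ne0$, so $c_0\neq0$ and $j=\dim W$ lies between $1$ and $n$.

Let $P$ be the exterior product, that is, the vector of maximal minors, of a basis of $W$ chosen among the generating rows. For a single rate, $c_0,\dots,c_{j-1}$ is such a basis. Differentiate the product using $L_dc=\nabla_dc-c\bar A_d$. The terms containing $\nabla_dc$ add up to a multiple of $P$, because $W$ is stable. The other terms give the action of $-\bar A_d$ on the exterior power. This is (5).

Finally, $\nabla_dc_0=rc'+c''$ with $c''$ a row over $F$. Hence $r\,P\wedge c'=-P\wedge c''$, and any nonzero coordinate of $P\wedge c'$ gives (6). ∎

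Both (5) and (6) persist, with other scalars $\lambda_d$, when $P$ is multiplied by a nonzero element of $K$. Passing to an exterior power is a standard device in differential Galois theory [11].

## IV. Reduction for variable $d$

**Theorem 1.** *Under the analyticity assumption of Sec. II, the following are equivalent.*

1. *The growth law is rational.*
2. *There is a global exact reduction for all $d>0$, with $A_d$ and $b_d$ affine in $d$.*
3. *There is an exact reduction, of any order, for a set of two distinct rates.*

A reduction as in (2) also holds for a time-varying input $d(t)$. Clearly the second statement implies the third. We prove the two remaining implications in turn.

### A. Construction

Let $r=r_1/r_2$ with $r_1,r_2$ polynomial. Integration along the lines $s+e=\text{const}$ gives a polynomial $\omega(s,e)$ with $X\omega=r_2$. Then $L_d\omega=r_1-dE\omega$ is a polynomial.

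Let $T$ consist of $z_\omega=\omega$ and the nonconstant monomials in $\sigma$ of degree at most $\max(\deg r_1,\deg\omega)$. By (2), it satisfies (3) with coefficients affine in $d$. The identity
$$z_\omega=\omega(\sigma_1+s_{\rm in}-y,\ \sigma_2+y)$$
is affine in $z$. At fixed $z$, the $y$-derivative of its right-hand side is $r_2\not\equiv0$, which gives (4).

### B. Necessity of a rational law

Subtracting the two equations (5) shows that $EP-BP$ is parallel to $P$, for a matrix $B$ over $F$. This relation and the equality in (6) hold on $V\times\Omega$ for some $V\in\mathcal V$. Choose $(t_0,y_0)\in V$ at which $\ell_2(P)$ is a nonzero function of $(s,e)$, and freeze the coefficients of $\ell_1,\ell_2$ at this point.

Use the coordinates $w=(s-s_{\rm in},e)$ on a small disc around washout. For $\tau$ near $1$, define
$$
\tau\Psi'(\tau)=B(t_0,\tau y_0)\Psi(\tau),\quad \Psi(1)=I,\qquad G(\tau,w)=\Psi(\tau)^{-1}P(t_0,\tau y_0,\tau w).
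$$
Since $E$ generates the dilations of $(y,w)$, the vector $\tau\partial_\tau G=\Psi^{-1}(EP-BP)$ is parallel to $G$. Near a point $(1,w_0)$ where $\ell_2(G)\neq0$, it follows that $G(\tau,w)$ is a nonzero multiple of $G(1,w)$. Thus
$$\ell_1(G(\tau,w))=r(w)\,\ell_2(G(\tau,w)),$$
and this extends to the whole disc by analyticity in $w$.

Write the entries of $P$ as combinations of linearly independent $\varphi_1,\dots,\varphi_N\in\mathcal O$. We have shown that, for every $\tau$ near $1$, the equation
$$
\sum_i a_i\varphi_i(\tau w)=r(w)\sum_i b_i\varphi_i(\tau w) \tag{7}
$$
has a nonzero solution $(a,b)\in\mathbb R^{2N}$.

Comparing Taylor coefficients in $w$ turns (7) into a homogeneous linear system in $(a,b)$, with entries polynomial in $\tau$. Its minors of size $2N$ vanish on an interval, hence identically. So (7) has a nonzero solution $(a(\tau),b(\tau))$ that is *polynomial* in $\tau$. By independence of the $\varphi_i$, we have $b\ne0$, and the series $\sum b_i(\tau)\varphi_i(\tau w)$ is nonzero.

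Now expand (7), with this solution, in powers of $\tau$. In each of the two sums, the coefficient of any power of $\tau$ is a polynomial in $w$. Choose a power whose coefficient $r_2$ in the right-hand sum is nonzero, and let $r_1$ be its coefficient on the left. Then $r_1=r\,r_2$ near washout, and therefore on $\Omega$. ∎

## V. Reduction for constant $d$

We now fix $d>0$, as in [1], and allow $T$ to be designed for this value.

### A. Algebraic laws

**Theorem 2.** *Every algebraic law satisfying the assumption of Sec. II has a global exact reduction for each single rate $d>0$.*

We look for an algebraic function $\omega(s,e)$ such that $L\omega$ is a polynomial and $X\omega\not\equiv0$. We find it by counting dimensions, in the manner of elimination arguments for D-finite series [12].

Let $\nu$ be the degree of $r$ over $\mathbb R(s,e)$. Consider the functions
$$\omega=\sum_{i<\nu}\varphi_ir^i,\qquad \varphi_i\in\mathbb R[s,e],\quad\deg\varphi_i\le M .$$
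They form a space of dimension $\nu M^2/2+O(M)$.

The field $\mathbb R(s,e,r)$ is closed under partial derivatives. Express its elements $L(r^i)$, $r^iLs$ and $r^iLe$, for $i<\nu$, in the basis $1,r,\dots,r^{\nu-1}$, with a common denominator $Q$. Then
$$L\omega=Q^{-1}\sum_{i<\nu}\psi_ir^i .$$
The polynomials $\psi_i$ depend linearly on $\omega$ and have degree at most $M+c$, with $c$ independent of $M$.

Requiring $\psi_1=\dots=\psi_{\nu-1}=0$ imposes $(\nu-1)M^2/2+O(M)$ linear conditions. Requiring that $Q$ divide $\psi_0$ imposes $O(M)$ more. So the functions for which $L\omega$ is a polynomial form a space of dimension at least $M^2/2-O(M)$.

Suppose that such a function has $X\omega\equiv0$. Near washout it is then an analytic function of $u=s+e-s_{\rm in}$, and $L\omega=-du\,\omega'(u)$. Hence $\omega$ is a polynomial in $u$ of degree at most $M+c$. These functions account for only $O(M)$ dimensions, so the required $\omega$ exists for large $M$.

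Let $H_0(\omega,s,e)=0$ be its minimal equation, with denominators cleared, and set $H=H_0(\omega,\sigma_1+s_{\rm in}-y,\sigma_2+y)$. Then
$$\partial_yH=(\partial_e-\partial_s)H_0=-(\partial_\omega H_0)\,X\omega .$$
This is a nonzero analytic function, so Lemma 1 applies. ∎

For example, when $\mu=\sqrt s$ one can take $\omega=s^{3/2}e-d\left(\tfrac54s^2-\tfrac32s_{\rm in}s\right)$. By Theorem 1, the dependence on $d$ cannot be removed.

### B. Teissier and Aiba laws

**Theorem 3.** *Let $\mu(s)=R_0(s)+R_1(s)\exp(-\kappa s)$, where $\kappa>0$, the functions $R_0$ and $R_1\ne0$ are rational, and $R_0$ is bounded at infinity. There is no exact reduction of any order, for any $d>0$. This covers the Teissier and Aiba laws.*

We treat $\lambda$ in (5) like the cofactor of a Darboux polynomial [13]. Put $\zeta=\exp(-\kappa s)$. The functions $s,e,\zeta$ are algebraically independent over $F$. The ring $F(s)[e,\zeta]$ has unique factorization, is stable under $L$, and contains the entries of $P$.

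Divide $P$ by the greatest common divisor of its entries, and write
$$P=\sum_{i=0}^JP_i\zeta^i,\qquad P_0\ne0,\quad P_J\ne0 .$$
Since $r\notin F(s,e)$, equation (6) forces $J\ge1$. We have
$$L=L^0+R_1e\zeta X,\qquad L^0=\partial_t+R_0eX-dE ,$$
so $L$ raises the degree in $\zeta$ by at most one. By (5) and coprimality, $\lambda=\lambda_0+\lambda_1\zeta$ with $\lambda_0,\lambda_1\in F(s)[e]$.

*The lowest coefficient.* For a rational function of $s$, let $\deg_s$ be the degree of the numerator minus that of the denominator. For a vector, take the maximum over its entries. Because $R_0$ is bounded at infinity, $L^0$ does not increase $\deg_s$ on $F(s)[e]$. The coefficient of $\zeta^0$ in (5) is $L^0P_0=BP_0+\lambda_0P_0$. Hence $\deg_s\lambda_0\le0$.

*Restriction to zero biomass.* Since $Le$ is a multiple of $e$, we can set $e=0$ in (5). Denote this restriction by a bar. Coprimality gives $\bar P\ne0$. The operator $\bar L$ does not raise the degree in $\zeta$, so $\bar\lambda_1=0$. The coefficient of $\zeta^i$ then reads
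$$\bar L\bar P_i+i\kappa d(s-s_{\rm in})\bar P_i=B\bar P_i+\bar\lambda_0\bar P_i .$$
If $i\ge1$ and $\bar P_i\ne0$, the second term has larger $\deg_s$ than all the others, which is impossible. In particular $P_J=e^aU$, with $a\ge1$ and $\bar U\ne0$.

*The highest coefficient.* The coefficient of $\zeta^{J+1}$ in (5) is
$$R_1e\,(XP_J+J\kappa P_J)=\lambda_1P_J .$$
Divide by $e^a$ and set $e=0$. This gives $aR_1\bar U=\bar\lambda_1\bar U=0$, a contradiction. ∎

### C. Moser law

**Theorem 4.** *Consider the Moser law at any rate $d>0$. If $p$ is irrational, there is no exact reduction. If $p$ is rational, with denominator $q$ in lowest terms, exact reductions exist and each has order $n\ge\sqrt q$.*

Existence follows from Theorem 2. Put $q=\infty$ for irrational $p$, and suppose that a reduction has $n^2<q$. Write $\zeta=(s/k_s)^p$, so that
$$\mu=\frac{m\zeta}{1+\zeta},\qquad L\zeta=p\zeta\,\frac{Ls}{s}. \tag{8}$$

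*Treating $\zeta$ as an indeterminate.* The functions $s^ae^b\zeta^i$, with integers $a,b\ge0$ and $0\le i<q$, are linearly independent, because the exponents $a+ip$ are distinct. Hence $\mu$ satisfies no nonzero polynomial of degree less than $q$ over $F(s,e)$.

The derivative $L\mu=p\mu(1-\mu/m)Ls/s$ is cubic in $\mu$. The row $c_0$ is free of $\mu$, and $c_1$ is affine in $\mu$. By induction, $c_i$ is a polynomial in $\mu$ of degree at most $2i-1$ for $i\ge1$. So $P\wedge c_j$ has degree at most $j^2\le n^2<q$, and it vanishes as a polynomial.

The derivation of (5) and (6) is therefore valid with $\zeta$ an indeterminate and with (8) taken as a definition. We adopt this view. Clear the denominators $1+\zeta$ and remove common factors in $F(s,e)[\zeta]$, to get
$$P=\sum_{i=0}^JP_i\zeta^i,\qquad P_0\neq0,\quad P_J\ne0,\qquad 1\le J\le(j-1)^2<q .$$
The bound $J\ge1$ again comes from (6). We will show that $Jp$ is an integer, which contradicts these bounds.

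*Two residues.* We have $(1+\zeta)L=L^0+\zeta L^1$, where now $L^0=\partial_t-dE$ and $L^1=L^0+meX$. Both operators map each $F(s,e)\zeta^i$ into itself. By coprimality, $(1+\zeta)\lambda=\lambda_0+\lambda_1\zeta$ with $\lambda_0,\lambda_1\in F(s,e)$. The extreme coefficients of (5), multiplied by $1+\zeta$, give
$$L^0P_0=(B+\lambda_0)P_0,\qquad L^1(P_J\zeta^J)=(B+\lambda_1)P_J\zeta^J .$$
At $s=0$, the functions $L^0s$ and $L^1s$ equal $v_0=ds_{\rm in}$ and $v_1=ds_{\rm in}-me$. Let the integers $o_0,o_J$ be the orders of $P_0,P_J$ as Laurent series in $s$ over $F(e)$. Comparing leading terms,
$$
\lambda_0=\frac{o_0v_0}{s}+O(1),\qquad \lambda_1=\frac{(o_J+Jp)v_1}{s}+O(1). \tag{9}
$$

*A formal invariant surface.* We construct $Z=\sum_{i\ge0}Z_i(e)s^i\in\mathbb R(e)[[s]]$ satisfying
$$
pZv^*=s\left(v^*\partial_sZ+(r^*-de)\partial_eZ\right), \tag{10}
$$
where $r^*=meZ/(1+Z)$ and $v^*=d(s_{\rm in}-s)-r^*$.

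Take $Z_0=-v_0/v_1$. Then $1+Z_0\ne0$ and $v^*=O(s)$, so (10) holds at order zero. At order $i\ge1$, the right-hand side involves only $Z_0,\dots,Z_{i-1}$. The left-hand side equals $-pmeZ_0(1+Z_0)^{-2}Z_i$ plus terms in these earlier coefficients. This determines $Z_i$.

By (10), substituting $Z$ for $\zeta$ turns $L$ into the operator $L^*=\partial_t+r^*X-dE$ on $F(e)((s))$. Since $L^*s=v^*=O(s)$, this operator does not lower the order in $s$. The entries of $P$ generate the unit ideal of $F(s,e)[\zeta]$, so $P$ remains nonzero after the substitution.

Equation (5) now shows that $\lambda_0+\lambda_1Z$ has no pole at $s=0$. By (9), its residue is $(o_0-o_J-Jp)v_0$. Hence $Jp=o_0-o_J$ is an integer. ∎

### D. A transcendental exception

Theorems 2–4 might suggest that only algebraic laws have exact reductions. This is false.

**Proposition 1.** *The law $\mu(s)=s\tanh(s/2)$ has a global exact reduction for $d=1$.*

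Set $\omega_\pm=(e\exp(\pm s)\pm1)\exp(\pm y)$. The identity $\tanh(s/2)(\exp(\pm s)+1)=\pm(\exp(\pm s)-1)$ gives
$$
L\omega_\pm=\big(\pm(s_{\rm in}-y)-1\big)\big(\omega_\pm\mp\exp(\pm y)\big)-(y\pm se)\exp(\pm y).
$$
Moreover,
$$H=\big(\omega_+-\exp(y)\big)\big(\omega_-+\exp(-y)\big)-(\sigma_2+y)^2=0,$$
with $\partial_yH=-2e(1+\cosh s)$. Lemma 1 applies. ∎

## VI. Results for the Monod law

### A. Smallest exact reduction

**Theorem 5.** *The Monod law has a global exact reduction of order four, valid for all $d>0$. It has none of order three or less, even locally and for a single rate.*

Take $z=\left(\sigma_1,\ \sigma_2,\ \sigma_1\sigma_2,\ (k_s+s)y+y^2/2\right)^\top$ and write $\bar s=s_{\rm in}-y$. Since $Xz_4=k_s+s$, we obtain
$$
\dot z=\begin{bmatrix}-d&0&0&0\\0&-d&0&0\\0&0&-2d&0\\(m-2d)y&m\bar s&m&0\end{bmatrix}z+\begin{bmatrix}0\\0\\0\\y\big((m-d)\bar s-dk_s\big)\end{bmatrix}, \tag{11}
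$$
$$
z_4-yz_1=(k_s+s_{\rm in})y-y^2/2 . \tag{12}
$$
The derivative in (4) equals $-(k_s+s)\neq0$.

For the lower bound, we derive a condition on the differential equation of the output, of the type introduced in [8]. Suppose that $n\le3$. Put $v=d(s_{\rm in}-s)-r$ and
$$
\eta=\frac{Lr}{r}=\frac{ms}{k_s+s}-d+v\left(\frac1s-\frac1{k_s+s}\right).
$$
At fixed $r$, this is a nonconstant function of $s$. After shrinking the domain, we can use $(t,y,r,\eta)$ as coordinates. The rows $c_i=\nabla_d^ic_0$ take the form
$$c_1=rc'+u_1(t,y),\qquad c_2=r\eta\,c'+u_2(t,y,r),\qquad c_3=r(L\eta+\eta^2)c'+u_3,$$
with $u_3$ affine in $\eta$.

After further shrinking, $c_0,c_1,c_2$ are independent. Indeed, first restrict to an open set where $c_0\neq0$. If $c_0\wedge c_1$ vanished identically, its $r$-derivative would give $c_0\wedge c'=0$. So we may assume $c_0\wedge c_1\ne0$. If $c_0\wedge c_1\wedge c_2$ vanished identically, its $\eta$-derivative would give $c_0\wedge c_1\wedge c'=0$. Both possibilities contradict $c'\bar T\ne0$.

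All the $c_i$ annihilate $\bar T\neq0$, so $n=3$ and $\det(c_0,c_1,c_2,c_3)=0$. The determinant $\det(c_0,c_1,c_2,c')$ is nonzero and independent of $\eta$. It follows that, at fixed $(t,y,r)$, the function $L\eta$ is a polynomial of degree at most two in $\eta$.

This is an identity between rational functions of $s$. So $L\eta/\eta^2$ must have the same limit at the two poles of $\eta$, for all $r$ in some interval. In the coordinates $(s,r)$ we have $L\eta=v\,\partial_s\eta+r\eta\,\partial_r\eta$. At a simple pole with residue $\rho(r)$, the limit is therefore $(r\rho'-v)/\rho$. At $s=0$ and $s=-k_s$ this gives, respectively,
$$
\frac{ds_{\rm in}}{r-ds_{\rm in}}\qquad\text{and}\qquad\frac{2r-d(s_{\rm in}+k_s)}{r-d(s_{\rm in}+k_s)-mk_s}.
$$
These rational functions tend to $0$ and $2$ as $r\to\infty$, so they cannot agree on an interval. ∎

### B. Tunability of the filter

Assume that $d<\mu(s_{\rm in})$ is constant. Every solution with $s(0)\ge0$ and $e(0)>0$ then has $(s,e)$ converging to a positive steady state $(s^*,e^*)$ [14].

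Apply the Kalman–Bucy filter to (11)–(12), with no process noise, initial covariance $I$ and measurement parameter $R>0$. Set $\hat s=\hat z_1+s_{\rm in}-y$ and $\hat e=\hat z_2+y$.

**Proposition 2.** *Along any such solution with $(s(0),e(0))\ne(s^*,e^*)$, and with noiseless continuous measurements,*
$$
\big\|(\hat s-s,\ \hat e-e)(t)\big\|\le\frac{R}{R+g(t)}\exp(-dt)\,\|\hat z(0)-z(0)\| .
$$
*The function $g$ depends on the solution but not on $R$. It is nondecreasing, and positive for $t>0$.*

Decreasing $R$ thus makes the error arbitrarily small from any prescribed positive time onward.

Let $\Phi$ be the transition matrix of (11), let $C=(-y,0,0,1)$, and let $\Gamma(t)=\int_0^t\Phi^\top C^\top C\Phi$. The filter error is $\Phi(t)(I+\Gamma(t)/R)^{-1}(\hat z(0)-z(0))$. The first two rows of $\Phi$ are $\exp(-dt)$ times unit rows. The bound follows with $g$ the smallest eigenvalue of $\Gamma$. It remains to show that $\Gamma(t)$ is nonsingular.

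Suppose that a homogeneous solution $\tilde z$ of (11) has $C\tilde z=0$ on an interval, hence for all $t\geq0$ by analyticity. With $\epsilon=\exp(-dt)$, it has the form $\tilde z=(a_1\epsilon,a_2\epsilon,a_3\epsilon^2,a_1y\epsilon)^\top$. The last row of (11) gives $a_1(r-my)=m(a_2\bar s+a_3\epsilon)$. By (2), this is
$$
a_1\frac{k_se}{k_s+s}+a_2s+a_4\epsilon=0,\qquad a_4=a_3-a_1\sigma_2(0)-a_2\sigma_1(0).
$$
If $a_1=0$, letting $t\to\infty$ gives $a_2=0$. Then $a_4=0$ and $\tilde z=0$.

If $a_1\ne0$, the same limit gives $\rho=-a_2/(a_1k_s)>0$. With $\xi=s+a_4\epsilon/a_2$, we have $e=\rho(k_s+s)\xi$ and $r=m\rho s\xi$. Put $u=ds_{\rm in}-r$, so that $\dot s=u-ds$ and $\dot\xi=u-d\xi$. The equation $\dot e=r-de$ becomes
$$u\,(k_s+s+\xi)=(m+d)s\xi . \tag{13}$$
The product $\pi=s\xi$ therefore satisfies
$$\dot\pi=u(s+\xi)-2d\pi=(m-d+k_sm\rho)\pi-k_sds_{\rm in}.$$
Since $m>d$, this linear equation is unstable. As $\pi$ is bounded, it is constant. Then $u=ds^*>0$ is constant, and so is $s+\xi$ by (13). Hence $s$, $\xi$ and $e$ are constant, contrary to the hypothesis. ∎

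## VII. Conclusions

We studied when the linear time-varying approach of [1] can be made exact, in the sense of (3)–(4). For the usual growth laws, the answers are as follows.

| Growth law | One map for two or more rates | One constant rate $d>0$ |
|---|---|---|
| Monod | yes, least order 4 | yes, least order 4 |
| Haldane, Contois, Moser with integer $p$ | yes | yes |
| Moser, $p$ with denominator $q\ge2$ | no | yes, order at least $\sqrt q$ |
| Moser with irrational $p$, Teissier, Aiba | no | no |

For the Monod law, one additional state replaces the open-loop detector and gives a filter that is tunable under the conditions of Proposition 2. For the laws in the last row, no number of additional states removes the approximation.

We proved observability of the reduced system only for the Monod law. With sampled data, the filter of Sec. VI could be fed by the pre-smoother of [1], since it uses no derivative of $y$, but its performance in that setting remains to be studied. We also do not know whether a transcendental law can have an exact reduction at each rate of an interval, rather than at one rate as in Proposition 1.
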